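# The Sample Cost of a Treatment DAG: Edge and Depth Laws for Composite Effects with Tree-Ensemble Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When $K$ treatments are assigned together, inverse propensity weights can be exponential in $K$ even if every component has good overlap. A causal DAG over the treatments has been proposed as a remedy. We determine how much it can help. Treatments are binary, each conditional probability lies in $[\eta,1-\eta]$, and the mean outcome is a tree ensemble of bounded total weight, with no limit on tree depth or interaction order. Fix $\eta$, the covariate dimension and a sufficiently small target error for predicting outcomes under independent randomization. We prove two laws.

- **Edges.** Every DAG with $E$ edges needs at most $K^{O(1)}e^{O(\sqrt E)}$ samples, and some need $e^{\Omega(\sqrt E/\log E)}$.
- **Depth.** Every DAG of fixed depth $J$ needs at most $\exp O(\log^JK)$ samples, and $J$ equal layers with consecutive layers fully connected need $\exp\Omega(\log^JK)$.

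The complete DAG costs $\exp(K^{1-o(1)})$. The worst DAG of bounded in-degree costs $\exp(K^{1/2+o(1)})$ once the in-degree bound reaches a constant depending on $\eta$; three suffices for $\eta<1/6$. All the upper bounds are attained by least squares on the observational data.

## 1 Introduction

A patient receives several drugs, and a customer sees a campaign assembled from many separate choices. Such decisions are rarely independent: one choice informs the next, according to protocols that can often be drawn as a directed acyclic graph (DAG). The analyst wants to predict outcomes for combinations that these protocols almost never produce.

Mondal, Majumder and Chaoji [1] argue that the DAG reduces this $K$-dimensional extrapolation problem to a sequence of small ones, especially when it is sparse. Their algorithm, PACE, aligns the observational and interventional distributions one component at a time. Their guarantee, however, assumes unbiased imputed outcomes. It also multiplies the size of the dataset by a selection bias ratio at each of the $K$ steps. It therefore leaves the underlying question open: *how does the number of real observations needed depend on the treatment DAG?*

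### 1.1 Related Work and Existing Gaps

**Augmentation and reweighting.** Single-cause perturbation [2], PACE [1] and variational reweighting [3] modify the training distribution. Recent semiparametric work studies high-dimensional treatments [4] and incremental interventions on treatment vectors [5]. These works do not give minimax bounds in terms of the DAG.

**Structured outcomes.** Synthetic Combinations [6] exploits Fourier sparsity and low rank, under conditions on the observed design. Rule ensembles [7] and the highly adaptive lasso [8] use $\ell_1$ constraints of the kind we adopt. We assume no span or eigenvalue condition on the design.

**Transfer without bounded density ratios.** Our main inequality bounds a transfer exponent in the sense of Hanneke and Kpotufe [9]. The closest result is by Kalavasis, Zadik and Zampetakis [10]. On the hypercube they require low degree and small influences, with a source that is uniform on a subset. Heidari and Khardon [11] develop Fourier analysis under Bayesian networks, but measure error under the sampling distribution itself.

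To our knowledge, no earlier result gives subexponential sample complexity for this outcome class from per-component overlap and the sparsity or depth of the DAG alone. We also know of no corresponding lower bounds.

### 1.2 Our Approach and Contributions

We keep PACE's reverse topological order, but use it in the analysis rather than in the algorithm. A whole layer of treatments is aligned at once by analytic continuation in a resampling probability. Related extrapolation arguments appear in population recovery [12, 13] and staggered rollout designs [14]. Our lower bounds adapt the zooming quantizer of Brockett and Liberzon [15] and von Neumann's reliable computation with noisy gates [16], with random wiring as in [17].

**Contributions.** For binary treatments with per-component overlap and tree-ensemble outcomes of bounded weight:

- We prove a transfer inequality for every DAG (Theorem 3.3). It gives sample complexity bounds in terms of edges and of depth (Theorem 3.4).
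- We show that, in the worst case, each additional layer multiplies the logarithm of the sample complexity by order $\log K$ (Theorem 4.1).
- We show that the square-root dependence on edges is optimal up to logarithmic factors in the exponent, even at constant in-degree (Theorem 4.2).

## 2 Problem Setup

We observe $n$ independent copies of $(X,T,Y)$, with covariates $X\in\mathbb R^D$, treatment $T\in\{-1,1\}^K$ for $K\ge2$, and outcome $Y\in[-1,1]$. Write $P$ for their law.

**Causal structure.** The assignment factorizes along a DAG $G$ on $[K]$:
$$p(t\mid x)=\prod_{j=1}^K p(t_j\mid t_{\mathrm{pa}(j)},x).$$
The *depth* of $G$ is the largest number of vertices on a directed path.

**Assumption 2.1 (Identification).** Consistency, no interference and unconfoundedness hold. Hence $\mu(x,t):=\mathbb E[Y(t)\mid X=x]=\mathbb E[Y\mid X=x,T=t]$.

**Assumption 2.2 (Per-component overlap).** Every factor $p(t_j\mid t_{\mathrm{pa}(j)},x)$ lies in $[\eta,1-\eta]$, for a fixed $\eta\in(0,1/2)$. Equivalently, every conditional mean has absolute value at most $\theta:=1-2\eta$.

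**Assumption 2.3 (Tree-ensemble outcome).** The function $\mu$ belongs to
$$\mathcal F=\Big\{\sum_i c_i\mathbf 1_{R_i}:\ \sum_i|c_i|\le1\Big\},$$
where sums are finite and each $R_i$ is an axis-parallel box, possibly unbounded, in $\mathbb R^D\times\{-1,1\}^K$.

The leaves of a decision tree are boxes, so $\mathcal F$ contains all sums of trees whose absolute leaf values total at most one. It contains polynomials of any degree in the 0/1 treatment indicators with coefficient $\ell_1$ norm at most one. It also contains signed mixtures of rank-one tensors whose factors have entries in $[0,1]$.

**Learning objective.** Let $\pi$ be uniform on $\{-1,1\}^K$. Define $n^*(G,\varepsilon)$ as the least $n$ for which some estimator satisfies
$$\mathbb E\,\|\hat\mu-\mu\|^2_{L^2(P_X\times\pi)}\le\varepsilon^2$$
for every law obeying these assumptions on $G$. Remark 4.3 treats the target of [1], the product of the observational marginals.

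Throughout, $\varepsilon\le1/2$ and $\ell=\log(1/\varepsilon)$. Positive constants $c,C$ depend only on $\eta$ and, in the lower bounds, on the parameter $\rho$ of Section 4.

**Why an outcome assumption is needed.** Let the treatments be independent with mean $\theta$. The event $\{\sum_jt_j\le0\}$ has target probability at least $1/2$ and observational probability at most $e^{-\theta^2K/2}$. Unrestricted outcomes therefore need exponentially many samples on every DAG.

## 3 Layerwise Alignment by Analytic Continuation

### 3.1 Intuition

Resample each treatment from the target with probability $z$, and let $\varphi(z)$ be the mean squared error of a fixed predictor. Training controls $\varphi(0)$, and we need $\varphi(1)$.

If treatments have few children, changing a few of them changes the likelihood by a limited factor. This keeps $\varphi$ small on a tiny complex disc around zero. Overlap makes deep tree leaves improbable, which keeps $\varphi$ bounded on a neighborhood of $[0,1]$ that does not shrink with $K$. Analyticity then carries smallness from $0$ to $1$, at a price logarithmic in the radius of the tiny disc.

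### 3.2 Key Idea

For a function $g$ on a hypercube, let $\|g\|_{\rm rule}$ be the least total absolute weight in a representation of $g$ by subcube indicators. This norm dominates the supremum norm and is submultiplicative. It does not increase when coordinates are fixed or averaged under a product law.

Call a product law *admissible* if its marginal probabilities lie in $[\eta,1-\eta]$. All results in this section hold for every admissible $\pi$.

**Lemma 3.1 (One layer).** *Let $Q$ be a Bayesian network on at most $K$ binary variables, with overlap $\eta$ and out-degree at most $\Gamma$. There is $\alpha=\alpha(\eta,\Gamma,K)\le1/2$, with $1/\alpha\le C(\Gamma+\log K)$, such that*
$$\mathbb E_\pi g\le(e\,\mathbb E_Qg)^\alpha$$
*whenever $g\ge0$ and $\|g\|_{\rm rule}\le1$ (proof in Appendix A).*

### 3.3 Sequential Alignment

**Definition 3.2 (Layering).** An $(H,J,\Gamma)$-layering of $G$ consists of a set $H\subseteq[K]$ and a partition $L_1,\dots,L_J$ of the remaining vertices. No edge goes from a later layer to an earlier one, and each vertex has at most $\Gamma$ children in its own layer.

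**Theorem 3.3 (Transfer).** *Suppose Assumption 2.2 holds and $G$ has an $(H,J,\Gamma)$-layering. If $\|f(x,\cdot)\|_{\rm rule}\le1$ for every $x$, then*
$$\mathbb E_{P_X\times\pi}f^2\le e\,\big(\eta^{-|H|}\,\mathbb E_Pf^2\big)^{\alpha^J},$$
*with $\alpha$ as in Lemma 3.1 (proof in Appendix B).*

### 3.4 Sample Complexity

**Theorem 3.4 (Upper bounds).** *Under Assumptions 2.1–2.3, every $(H,J,\Gamma)$-layering gives*
$$\log n^*(G,\varepsilon)\le\log(K+D)+C|H|+\ell\,\big(C(\Gamma+\log K)\big)^J.\tag{1}$$
*In particular, if $G$ has at most $E$ edges, then*
$$\log n^*(G,\varepsilon)\le\log(K+D)+C\ell\log K+C\sqrt{E\ell}.\tag{2}$$
*If $G$ has depth $J$, then*
$$\log n^*(G,\varepsilon)\le\log(K+D)+\ell\,(C\log K)^J.\tag{3}$$
*Least squares over $\mathcal F$ attains all three bounds (proof in Appendix B).*

The estimator uses neither the propensities nor the DAG, so it adapts to the best layering. For fixed $\varepsilon$ and $D$, any sequence of DAGs with $o(K^2)$ edges has subexponential sample complexity.

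## 4 Lower Bounds

The hard instances have no covariates and known propensities. Their interactions also decay geometrically at any prescribed rate. Precisely, fix $\rho\ge2$ and, for $f(t)=\sum_Sc_S\prod_{j\in S}t_j$, put
$$\|f\|_{(\rho)}=\sum_S\rho^{|S|}|c_S|.$$
This norm is submultiplicative and dominates $\|f\|_{\rm rule}$. Both theorems below hold even when the outcome is required to satisfy $\|\mu\|_{(\rho)}\le1/2$. In both, $\varepsilon\le\varepsilon_0(\eta,\rho)$.

### 4.1 Depth

**Theorem 4.1 (Depth lower bound).** *Suppose $G$ contains disjoint sets $L_1,\dots,L_J$, each of size $N\ge C$, with all edges from $L_i$ to $L_{i+1}$. If $\ell(\log N)^J\le N^{1/8}$, then*
$$\log n^*(G,\varepsilon)\ge\ell\,(c\log N)^J$$
*(proof in Appendix D).*

For $J$ equal layers with consecutive layers fully connected, this matches (3) up to the constant inside the $J$th power, when $D$ is fixed. The case $J=1$ applies to every DAG, with $N=K$.

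### 4.2 Edges

**Theorem 4.2 (Edge lower bounds).**

*(i) If $C\ell\le E\le K^2/\ell$, some DAG on $K$ vertices with at most $E$ edges has*
$$\log n^*(G,\varepsilon)\ge\frac{c\sqrt{E\ell}}{\log(E/\ell)}.$$

*(ii) There is a constant $\Delta(\eta)$, equal to $3$ for $\eta<1/6$, with the following property. If $K\ge C\ell$, some DAG on $K$ vertices with in-degree at most $\Delta(\eta)$ has*
$$\log n^*(G,\varepsilon)\ge\frac{c\sqrt{K\ell}}{\log^C(K/\ell)}$$
*(proof in Appendix E).*

Both theorems use one mechanism. Start with a constant effect. Later treatments react to earlier ones so that their small effects cancel it on almost every observed record. Once the residual is of size $2^{-u}$, the outcome can afford interactions of order proportional to $u$. These cancel the residual to a precision whose *exponent* is a multiple of $u$. Under randomization every correction averages to zero, and the constant reappears.

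### 4.3 Summary

For fixed $\eta$, $D$ and sufficiently small $\varepsilon$, as $K\to\infty$:

| Treatment DAG | Lower bound on $\log n^*$ | Upper bound on $\log n^*$ |
|---|---|---|
| Chain or star | $\Omega(\log K)$ | $O(\log K)$ |
| $J$ equal, consecutively fully connected layers ($J$ fixed) | $\Omega(\log^JK)$ | $O(\log^JK)$ |
| Worst DAG of in-degree $\Delta(\eta)$ | $\sqrt K/\log^{O(1)}K$ | $O(\sqrt K)$ |
| Worst DAG with $E$ edges | $\Omega(\sqrt E/\log E+\log K)$ | $O(\sqrt E+\log K)$ |
| Complete DAG | $\Omega(K/\log K)$ | $O(K)$ |

For the chain use (1) with $J=\Gamma=1$. For the star put its center in $H$.

## 5 Conclusion

For tree-ensemble outcomes of bounded weight, a sparse or shallow treatment DAG does remove the exponential cost of composite effects. It need not make the cost polynomial. Two fully connected layers already force superpolynomial growth, and a constant number of parents per treatment can force $\exp(K^{1/2-o(1)})$. The lower bounds apply to all estimators, including those that augment the data.

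**Limitations and future work.** The edge bounds differ by logarithmic factors in the exponent. In particular, we do not decide between $K/\log K$ and $K$ for the complete DAG. The results do not characterize every individual graph, and we have no matching lower bound for an in-degree that grows with $K$. We treat only binary treatments and make no claim about running time.

# APPENDIX

## A Proof of Lemma 3.1

Let $N\le K$ be the number of variables and $\delta=\mathbb E_Qg$. Since $g\le1$, we may assume $e\delta\le1$. For $S\subseteq[N]$, let $Q_S$ be the law obtained by drawing from $Q$ and then replacing the coordinates in $S$ by independent draws from $\pi$. Define the polynomial
$$\varphi(z)=\sum_{S\subseteq[N]}z^{|S|}(1-z)^{N-|S|}\,\mathbb E_{Q_S}g .$$
Then $\varphi(1)=\mathbb E_\pi g$.

**Step 1: smallness near zero.** Changing coordinates in $S$ affects at most $(\Gamma+1)|S|$ factors of $Q$, each by a ratio at most $1/\eta$. Summing over the $2^{|S|}$ possible original values gives $Q_S\le\Lambda^{|S|}Q$ pointwise, where $\Lambda=2\eta^{-(\Gamma+1)}$. Because $g\ge0$,
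$$|\varphi(z)|\le\delta\,(|1-z|+\Lambda|z|)^N\le\delta e^{2K\Lambda|z|}.$$
Thus $|\varphi|\le e\delta$ on the disc of radius $r=1/(2K\Lambda)<\eta/2$ around zero.

**Step 2: boundedness near $[0,1]$.** If $g$ is the indicator of the subcube $\{t_j=a_j,\ j\in I\}$, then
$$\varphi(z)=\mathbb E_Q\prod_{j\in I}w_j(z),\qquad w_j(z)=(1-z)\mathbf 1\{T_j=a_j\}+z\,\pi_j(a_j).$$
Order the variables topologically. For $z_0\in[0,1]$ we have $w_j(z_0)\ge0$ and $\mathbb E[w_j(z_0)\mid T_{<j}]\le1-\eta$. Also $|w_j(z)-w_j(z_0)|\le|z-z_0|$. Hence $\mathbb E[|w_j(z)|\mid T_{<j}]\le1$ whenever $\operatorname{dist}(z,[0,1])\le\eta$.

Integrating the factors from last to first gives $|\varphi(z)|\le1$ on this region. By linearity the same holds whenever $\|g\|_{\rm rule}\le1$.

**Step 3: continuation.** Hadamard's three-circles theorem says that the logarithm of the maximum modulus on a circle is convex in the logarithm of its radius. With center zero and radii $r,\eta/2,\eta$, it gives
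$$|\varphi(z)|\le(e\delta)^{\lambda}\quad\text{for }|z|\le\eta/2,\qquad\lambda=\frac{\log2}{\log(\eta/r)}=\frac{\log 2}{\log(4K\eta^{-\Gamma})}.$$

Suppose $|\varphi|\le\kappa$ on a disc of radius $\eta/2$ centered in $[0,1]$. Move the center by at most $\eta/4$ within $[0,1]$. The bound $\kappa$ holds on the new disc of radius $\eta/4$. The theorem with radii $\eta/4,\eta/2,\eta$ then gives $|\varphi|\le\sqrt\kappa$ on the new disc of radius $\eta/2$.

After $\lceil4/\eta\rceil$ moves the center is $1$. The lemma follows with $\alpha=2^{-\lceil4/\eta\rceil}\lambda$. ∎

## B Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Replace the assignment factor of each $j\in H$ by $\pi_j$, and call the resulting law of $(X,T)$ $P'$. Then $P'\le\eta^{-|H|}P$, and $(X,T_H)$ has law $P_X\times\pi_H$ under $P'$.

Let $g_i$ be $f^2$ with layers $L_{i+1},\dots,L_J$ averaged under $\pi$, and put $a_i=\mathbb E_{P'}g_i$. Then $a_J\le\eta^{-|H|}\mathbb E_Pf^2$ and $a_0=\mathbb E_{P_X\times\pi}f^2$.

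Condition on $X$, $T_H$ and the layers before $L_i$. Under $P'$, the variables in $L_i$ now form a Bayesian network with overlap $\eta$ and out-degree at most $\Gamma$. As a function of these variables, $g_i$ is nonnegative with rule norm at most one. Its average under $\pi$ is $g_{i-1}$. Lemma 3.1 and Jensen's inequality give $a_{i-1}\le(ea_i)^\alpha$. Iterate, using $\alpha+\alpha^2+\dots\le1$. ∎

*Proof of Theorem 3.4.* Boxes have VC dimension at most $2(K+D)$. Their Rademacher complexity, and that of their absolutely convex hull $\mathcal F$, is therefore $O(\sqrt{(K+D)/n})$. The squared loss is $4$-Lipschitz on the relevant range. Symmetrization and contraction [18, Chapters 4–5] give, for a least squares estimator $\hat\mu\in\mathcal F$,
$$\mathbb E\|\hat\mu-\mu\|^2_{L^2(P)}\le C\sqrt{(K+D)/n}.$$
Apply Theorem 3.3 to $f=(\hat\mu-\mu)/2$, followed by Jensen's inequality:
$$\mathbb E\|\hat\mu-\mu\|^2_{L^2(P_X\times\pi)}\le4e\Big(C\eta^{-|H|}\sqrt{(K+D)/n}\Big)^{\alpha^J}.$$
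This is at most $\varepsilon^2$ once $n\ge C^2(K+D)\eta^{-2|H|}(4e/\varepsilon^2)^{2\alpha^{-J}}$, which proves (1).

For (2), take $J=1$ and $\Gamma=\lfloor\sqrt{E/\ell}\rfloor$. Let $H$ consist of the vertices with out-degree above $\Gamma$. Then $|H|\le E/(\Gamma+1)\le\sqrt{E\ell}$.

For (3), take $H=\emptyset$ and $\Gamma=0$, and layer the vertices by the length of the longest path ending at them. ∎

## C A Two-Point Lemma

**Lemma C.1.** *Let $P$ be a Bayesian network on $G$ with overlap $\eta$. Suppose $\|f\|_{(\rho)}\le1/2$, $\mathbb E_\pi f\ge2\varepsilon$ and $\mathbb E_Pf^2\le\delta$. Then $n^*(G,\varepsilon)>1/(12\delta)$.*

*Proof.* Take $X$ constant, $T\sim P$, and $Y\in\{-1,1\}$ with conditional mean either $f$ or $-f$. The Kullback–Leibler divergence per record is at most the chi-square divergence $\mathbb E_P[4f^2/(1-f^2)]\le6\delta$. If $n\le1/(12\delta)$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$.

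For any estimate, $\|\hat\mu-f\|^2+\|\hat\mu+f\|^2\ge2\|f\|^2\ge8\varepsilon^2$ in $L^2(\pi)$. Integrate against the minimum of the two sample laws, which has mass at least $1/2$. The two risks sum to at least $4\varepsilon^2$. ∎

Vertices that a construction does not use are independent fair coins.

## D Proof of Theorem 4.1

**A flat decoder.** Consider the Hermite interpolant
$$p_m(y)=\frac{\int_0^y(1-v^2)^m\,dv}{\int_0^1(1-v^2)^m\,dv}.$$
It is odd, $p_m(1)=1$, and its denominator is at least $1/(m+1)$. For $s\in\{-1,1\}$ and $|y-s|\le\delta\le1$,
$$|p_m(y)-s|\le(m+1)(3\delta)^m\le(6\delta)^m.\tag{4}$$
If $y$ is the average of a block of treatments divided by $\theta$, then $\|y\|_{(\rho)}=\rho/\theta$. Hence, for a constant $B\ge1$ and all $m\ge1$,
$$\|p_m(y)\|_{(\rho)}\le(m+1)(\rho/\theta)(1+\rho^2/\theta^2)^m\le2^{Bm}.\tag{5}$$

**Parameters.** Set $u_0=\lfloor\log_2(1/(2\varepsilon))\rfloor$, which exceeds any prescribed constant if $\varepsilon_0$ is small. Define
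$$m_i=\lfloor u_{i-1}/(2B)\rfloor,\qquad u_i=\lfloor m_i\log_2N/16\rfloor .$$
For large $N$ the $u_i$ are strictly increasing, and
$$\ell(c\log N)^J\le u_J\le\ell(\log N)^J\le N^{1/8}.$$
In each layer choose $k=u_J$ disjoint blocks of $\lceil\sqrt N\rceil$ vertices. Let $y_{ij}$ be the average of block $j$ in layer $i$, divided by $\theta$.

**The outcome.** Put
$$f=2^{-u_0}-\sum_{i=1}^Jh_i,\qquad h_i=2^{-u_{i-1}}\sum_{j=1}^k2^{-j}p_{m_i}(y_{ij}).$$
By (5), $\|h_i\|_{(\rho)}\le2^{-u_{i-1}/2}$, so $\|f\|_{(\rho)}\le1/2$ when $u_0\ge8$. Oddness gives $\mathbb E_\pi f=2^{-u_0}\ge2\varepsilon$.

**The assignment.** Let $r_0=2^{-u_0}$ and, with $\operatorname{sign}(0)=1$,
$$d_i=2^{-u_{i-1}}\sum_{j=1}^k2^{-j}\operatorname{sign}(y_{ij}),\qquad r_i=d_i-h_i .$$
The quantity $r_i$ depends only on layer $i$. If $|r_{i-1}|\le2^{-u_{i-1}}$, signed binary expansion provides $s_{ij}\in\{-1,1\}$ with
$$\Big|r_{i-1}-2^{-u_{i-1}}\sum_{j=1}^k2^{-j}s_{ij}\Big|\le2^{-u_{i-1}-k}.$$
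Otherwise set all $s_{ij}=1$. Given the earlier layers, draw the vertices of block $(i,j)$ independently with mean $\theta s_{ij}$. This is a network on $G$ with overlap $\eta$.

**Cancellation.** Put $\delta=N^{-1/8}$. By Hoeffding's inequality, all the inequalities $|y_{ij}-s_{ij}|\le\delta$ hold except with probability
$$2Jk\exp(-\theta^2N^{1/4}/2)\le4^{-u_J}.$$
On this event $\operatorname{sign}(y_{ij})=s_{ij}$. For large $N$ we have $6\delta\le N^{-1/16}$, so (4) gives $|r_i|\le(6\delta)^{m_i}\le2^{-u_i}$ for every $i\ge1$. Consequently
$$|f|=\Big|r_J+\sum_{i=1}^J(r_{i-1}-d_i)\Big|\le2^{-u_J}+2^{-k}\sum_{i=1}^J2^{-u_{i-1}}\le2\cdot2^{-u_J}.$$
Thus $\mathbb E_Pf^2\le5\cdot4^{-u_J}$, and Lemma C.1 completes the proof. ∎

## E Proof of Theorem 4.2

**Proposition E.1.** *There is a constant $a\in(0,1/e]$ with the following property. For every sufficiently large integer $U$, there are a network $P$ with overlap $\eta$ and a function $f$ such that*
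$$\|f\|_{(\rho)}\le1/2,\qquad\mathbb E_\pi f=a,\qquad\mathbb E_Pf^2\le2^{-U}.$$
*The network can be chosen with either (i) at most $CU\log U$ vertices, or (ii) at most $U^2\log^CU$ vertices and in-degree at most $\Delta(\eta)$.*

*Deduction of Theorem 4.2.* Take $k=\lfloor\log(1/(2\varepsilon))/\log(1/a)\rfloor$ independent copies. For small $\varepsilon_0$ we have $c\ell\le k\le\ell$. The product of the $k$ functions has norm at most $1/2$, target mean $a^k\ge2\varepsilon$, and observational second moment at most $2^{-kU}$. Lemma C.1 gives $\log n^*\ge c\ell U$.

For (i), allow each copy $\sqrt{E/\ell}$ vertices. In total there are at most $\sqrt{E\ell}\le K$ vertices and at most $E$ edges, and we can take $U\ge c\sqrt{E/\ell}/\log(E/\ell)$. For (ii), allow each copy $K/\ell$ vertices and take $U\ge c\sqrt{K/\ell}/\log^C(K/\ell)$. ∎

The rest of this appendix proves the proposition.

### E.1 One cancellation stage

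Fix a constant $\sigma\in(0,1)$. Say that a block of vertices is *driven by* $s\in\{-1,1\}$ if, given the past, its vertices are i.i.d. with mean within $\sigma/20$ of $\sigma s$.

A stage receives a residual $r_0$, which is a function of earlier vertices, and an integer $u<U$. We analyze it when $|r_0|\le A_0:=2^{-u}$. It has $\nu\le U$ steps.

Step $i$ uses two new blocks of $b$ vertices, driven by controls $s_i,s_i'$. Write $\bar t_i,\bar t_i'$ for their averages and define
$$V_i=\bar t_i/\sigma,\qquad Z_i=1+\bar t_i'/10,\qquad r_i=r_{i-1}-A_{i-1}V_i,\qquad A_i=A_{i-1}Z_i.$$
The relative residual $q_i=r_i/A_i$ satisfies
$$q_i=(q_{i-1}-V_i)/Z_i,\qquad |V_i|\le1/\sigma,\qquad Z_i\in[0.9,1.1].\tag{6}$$

Write $[q]_\kappa$ for $q$ clipped to $[-\kappa,\kappa]$. The controller takes any number $\tilde q$ within $1/4$ of $[q_{i-1}]_5$. It sets $s_i=\operatorname{sign}(\tilde q)$. It sets $s_i'=1$ if $|\tilde q|>15/4$ and $s_i'=-1$ otherwise.

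Call the step *good* if both averages are within $\sigma/10$ of $\sigma$ times their controls. Consider the potential $W=A\max(|q|,3)^2$. Write $q,q^+$ and $W,W^+$ for values before and after a step.

- **Good step with $s'=1$.** Here $|q|>3.5$, $s=\operatorname{sign}(q)$ and $Z\ge1+0.09\sigma$. Thus $\max(|q^+|,3)\le|q|/Z$, so $W^+\le W/Z\le e^{-\sigma/20}W$.
- **Good step with $s'=-1$.** Here $|q|\le4$, and $s$ can have the wrong sign only if $|q|\le1/4$. Thus $|q-V|\le\max(|q|-0.9,\,1.35)$, which gives $\max(|q^+|,3)\le\max(|q|,3)$. So $W^+\le ZW\le(1-0.09\sigma)W\le e^{-\sigma/20}W$.
- **Any step.** By (6), $W^+\le1.1\,\big((1+1/(3\sigma))/0.9\big)^2W\le3\sigma^{-2}W$.

Choose $\beta\in(0,1/2]$ with $\beta\log(3/\sigma^2)\le\sigma/80$. Since $W_0=9A_0$, if at most $\beta\nu$ steps are bad then
$$|r_\nu|\le W_\nu/3\le3\cdot2^{-u}e^{-\sigma\nu/80}.\tag{7}$$

By Hoeffding's inequality, a step is bad with conditional probability at most $p=4e^{-b\sigma^2/800}$. Take $b=\lceil C_1U/\nu\rceil$ for a large constant $C_1$. A union bound over sets of steps shows that more than $\beta\nu$ are bad with probability at most $2^\nu p^{\beta\nu}\le4^{-U}$. The stage uses $2\nu b=O(U)$ vertices.

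The stage subtracts the polynomial $h=\sum_iA_{i-1}V_i$ from the residual. Under $\pi$, each $V_i$ is centered and independent of $A_{i-1}$, so $\mathbb E_\pi h=0$. Moreover, for a constant $B\ge1$,
$$\|h\|_{(\rho)}\le2^{-u}\nu(\rho/\sigma)(1+\rho/10)^\nu\le2^{-u+B\nu}.$$
Let $\nu$ be the largest power of two not exceeding $u/(2B)$. Then $\|h\|_{(\rho)}\le2^{-u/2}$. For a small constant $c_1>0$ and all $u$ at least a constant $u_0\ge8$, (7) gives
$$|r_\nu|\le2^{-u'},\qquad u'=\lceil(1+c_1)u\rceil .$$

### E.2 Chaining the stages

Start from the constant residual $a=2^{-u_0}$. Run stages with parameters $u_0,u_0',u_0'',\dots$ until the parameter reaches $U$. There are $O(\log U)$ stages, with $O(U)$ steps and $O(U\log U)$ vertices in total.

Let $f$ be the final residual. It is a fixed polynomial in the vertices, whatever the controller does. We have $\mathbb E_\pi f=a$ and
$$\|f\|_{(\rho)}\le2^{-u_0}+\sum_{u\ge u_0}2^{-u/2}\le1/2.$$
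Also $|f|\le2^{-U}$ except with probability $O(4^{-U}\log U)$. Hence $\mathbb E_Pf^2\le2^{-U}$ for large $U$.

For part (i), take $\sigma=\theta$, let each vertex see all earlier ones, and give it mean $\theta$ times its control. For part (ii), we implement the controller using vertices of bounded in-degree.

### E.3 A small circuit for the controller

**Lemma E.2.** *For rational $\sigma$, valid controls can be computed by a Boolean circuit of size $U\log^{O(1)}U$, in which the controls of each step depend only on earlier blocks.*

*Proof.* Addition, comparison, multiplication and integer division of $N$-bit numbers have circuits of size $N\log^{O(1)}N$ [19, Chapter 3]. All block sums can therefore be computed within the stated size. We use a halving scheme modeled on fast continued-fraction algorithms [20].

Each map $\Phi$ in (6) is increasing and affine, with slope at most $2$. Its coefficients are rationals of $O(\log U)$ bits, so a composition of $m$ such maps has $O(m\log U)$ bits. Put
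$$\kappa_m=5\lceil2+1/\sigma\rceil^m,\qquad d_m(v,q)=2^m\big|[v]_{\kappa_m}-[q]_{\kappa_m}\big|.$$
If $|q|\ge\kappa_m$, then $\Phi(q)$ has the same sign as $q$ and $|\Phi(q)|\ge\kappa_{m-1}$. So $[\Phi(q)]_{\kappa_{m-1}}$ depends only on $[q]_{\kappa_m}$, and
$$d_{m-1}(\Phi(v),\Phi(q))\le d_m(v,q),\qquad d_{m-1}\le d_m.\tag{8}$$

For $m$ a power of two, define a procedure $\mathrm{Run}(m,v)$. It receives an approximation $v$ to the current $q$, supplies the controls for the next $m$ steps, and returns their exact composite map.

1. Clip $v$ to $[-\kappa_m,\kappa_m]$ and round it to a multiple of $2^{-m}/(4U)$. The result has $O(m+\log U)$ bits and has moved by at most $1/(4U)$ in $d_m$.
2. If $m=1$, use $\tilde q=[v]_5$, read the two new blocks, and return their map.
3. Otherwise compute $\Psi_1=\mathrm{Run}(m/2,v)$, then $\Psi_2=\mathrm{Run}(m/2,\Psi_1(v))$, and return $\Psi_2\circ\Psi_1$.

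Start with $\mathrm{Run}(\nu,q_0)$ for the exact $q_0$. By (8), the error at any step is at most the sum of the rounding errors along its recursion path. This is at most $(1+\log_2\nu)/(4U)\le1/4$, as required.

A call costs $m\log^{O(1)}U$ gates apart from its two subcalls, so the recursion costs $\nu\log^{O(1)}U$. The returned map determines $q_\nu$, and its slope is $A_0/A_\nu$. It thus gives the exact residual for the next stage. Exact residuals have $O(U\log U)$ bits and are updated only $O(\log U)$ times. ∎

### E.4 Running the circuit inside a sparse DAG

**Restoration.** For odd $\Delta$, let $M(y)$ be $\theta$ times the expected majority of $\Delta$ i.i.d. signs of mean $y$. Then
$$M'(y)=\theta\Delta\binom{\Delta-1}{(\Delta-1)/2}2^{-(\Delta-1)}(1-y^2)^{(\Delta-1)/2}.$$
Let $\Delta=\Delta(\eta)\ge3$ be the least odd integer with $M'(0)>1$. It exists because $M'(0)$ grows like $\sqrt\Delta$. It equals $3$ when $3\theta/2>1$, that is, when $\eta<1/6$.

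The function $M$ is odd, increasing and strictly concave on $[0,1]$, with $M(1)<1$. It has a unique fixed point $y_*\in(0,1)$. Its iterates converge to $y_*$ uniformly on $[y_0,1]$, where $y_0=\theta y_*/10$.

Put $\tau=\theta y_*/50$. By continuity there are constants $R$ and $\xi\in(0,y_0]$ such that $R$ iterations of $M$, each perturbed by at most $\xi$, send $[y_0,1]$ to within $\tau$ of $y_*$. The symmetric statement holds for negative values.

A *bundle* is a set of $w=\lceil C_2U\rceil$ new vertices. It *encodes* $s\in\{-1,1\}$ if its average is within $\tau$ of $sy_*$. To *restore* a bundle, append $R$ further bundles. Each of their vertices picks $\Delta$ parents independently and uniformly from the preceding bundle, and has conditional mean $\theta$ times their majority.

**Simulation.** Write the circuit of Lemma E.2 using NAND gates, with $+1$ meaning true.

- To read a circuit input or constant $t$, create a bundle whose vertices have mean $\theta t$, and restore it.
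- For a gate, let each vertex of a new bundle pick one uniform parent from each input bundle. If their values are $t,t'$, give it mean $\theta(y_*-t-t')/3$. Then restore the bundle.
- To drive a block, let each of its vertices pick a uniform parent from the bundle for its control. Give it mean $\theta$ times that parent's value.

All conditional means lie in $[-\theta,\theta]$, and all in-degrees are at most $\Delta$. The graph is acyclic because controls depend only on earlier blocks. It has $U^2\log^{O(1)}U$ vertices.

**Correctness.** Reveal the random parents of each bundle or block together with its values. Given the past, its vertices are then i.i.d. By Hoeffding's inequality and a union bound, for large $C_2$ every bundle average is within $\xi$ of its conditional mean, except with probability $4^{-U}$.

Suppose no such deviation has occurred. If the inputs of a gate encode $s,s'$, its first bundle has conditional mean within $2\theta\tau/3$ of $\theta y_*(1-s-s')/3$. Its average therefore has the sign of $\mathrm{NAND}(s,s')$ and magnitude at least $y_0$. After restoration it encodes the correct value. The same holds for inputs and constants, so by induction every wire is encoded correctly.

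Choose a rational $\sigma\in[\theta y_*-\tau,\theta y_*]$. A block whose control $s$ is encoded correctly has conditional mean within $2\tau\le\sigma/20$ of $\sigma s$. It is thus driven by $s$, and the estimates of Section E.1 apply up to the first bundle deviation.

Averaged over the wiring, $|f|\le2^{-U}$ except with probability $O(4^{-U}\log U)$. Since $f$ does not depend on the wiring, some fixed wiring has $\mathbb E_Pf^2\le2^{-U}$. This proves Proposition E.1(ii). ∎
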